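\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Sparse Hopsets in Congested Clique without Distance Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nazari (OPODIS 2019) showed how to build sparse hopsets with polylogarithmic hopbound in polylogarithmically many rounds of the Congested Clique. We give a short, self-contained proof with better bounds. Let $G$ be an undirected $n$-node graph with positive, polynomially bounded integer weights, let $k\ge1$ and $0<\epsilon\le1$, and put $\ell=\lceil\log_2(k+1)\rceil$. Our randomized algorithm computes a $(\beta,\epsilon)$-hopset with $O(n^{1+\frac1{2k}})$ edges and $\beta=3(13\ell/\epsilon)^{\ell}$, in $O(\beta+\log^2 n)$ rounds with high probability. This implies Nazari's theorem, with the exponent in its hopbound rounded up to an integer. By a known lower bound, that rounding cannot be omitted in general.

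The proof uses no distance scales, neighborhood covers or earlier hopset theorems. Stretch and hopbound both come from one averaging lemma about walks.
\end{abstract}

\section{Introduction}

The Congested Clique consists of $n$ nodes that work in synchronous rounds. In a round, each pair of nodes may exchange $O(\log n)$ bits. The input is a graph on these nodes, and each node initially sees only its own edges.

Distances along paths with few edges are easy to compute in this model, and hopsets reduce general distances to that case. A set $H$ of weighted edges is a $(\beta,\epsilon)$-hopset for $G$ if adding it shortens no distance, and every distance is attained up to a factor $1+\epsilon$ by a path of at most $\beta$ edges in $G\cup H$. One would like the size of $H$, the \emph{hopbound} $\beta$ and the construction time to be small together.

Elkin and Neiman \cite{EN16,EN17} obtained sparse hopsets with small hopbound in polynomially many rounds. Censor-Hillel, Dory, Korhonen and Leitersdorf \cite{CDKL} needed only $O(\log^2 n/\epsilon)$ rounds, but their hopset has $\tilde O(n^{3/2})$ edges. Nazari \cite{Naz} was the first to achieve all three goals.

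Nazari's proof follows Cohen \cite{Coh} in treating $O(\log n)$ distance scales one after another. For each scale it builds a hop-limited neighborhood cover, using a low-diameter decomposition \cite{MPVX} and weight rounding \cite{KS}. It then applies the hopset theorem of Huang and Pettie \cite{HP} to the small clusters, and the multi-source shortest path algorithm of \cite{CDKL} to the centers of the large ones. That algorithm in turn constructs and analyzes a hopset of its own. We give a direct proof that needs none of these results.

\subsection{Our contribution}

Throughout, graphs are undirected and weights are positive integers bounded by a polynomial in $n$. (The analysis in \cite{Naz} likewise assumes weights between $1$ and $\mathrm{poly}(n)$.) We write $\log$ for $\log_2$.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $0<\epsilon\le1$ and $\ell=\lceil\log(k+1)\rceil$. There is a randomized Congested Clique algorithm that, given an undirected graph with positive, polynomially bounded integer weights, computes a $(\beta,\epsilon)$-hopset of size $O(n^{1+\frac1{2k}})$ with $\beta=3(13\ell/\epsilon)^{\ell}$. Its output is always correct, and it takes $O(\beta+\log^2n)$ rounds with high probability.
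\end{theorem}

For $k\ge2$, Theorem 1 of \cite{Naz} gives size $O(n^{1+\frac1{2k}}\log n+n\log^2n)$, hopbound $O(B)$ and $O(B\log^2n)$ rounds, where
\[
B=B(\lambda)=\frac{\log^2n}{\epsilon}\left(\frac{\log n\,\log k}{\epsilon}\right)^{\lambda-1}.
\]
There $\lambda$ is written as $\log(k+1)$. It counts the levels of the construction in \cite{HP}, so we read it as the integer $\ell$. Theorem \ref{thm:main} then implies all three bounds, for all $k\ge2$ and $0<\epsilon\le1$, and our hopbound does not depend on $n$. It also implies them with $\lambda=\log(k+1)$ left unrounded, provided that $k+1$ is a power of two or $\epsilon\ge1/\log^2n$. Without some such restriction the unrounded statement contradicts a lower bound of Abboud, Bodwin and Pettie \cite{ABP}. We check these claims at the end of Section \ref{sec:hopset}.

As in \cite{Naz}, the hopset supports multi-source queries.

\begin{corollary}\label{cor:mssp}
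In the setting of Theorem \ref{thm:main}, once the hopset is built, $(1+\epsilon)$-approximate distances from any $O(\sqrt n)$ sources to all nodes can be computed in $O(\beta)$ rounds.
\end{corollary}

For $k=1$, construction and query together take $O(\log^2n+1/\epsilon)$ rounds with high probability. The deterministic algorithm of \cite{CDKL} takes $O(\log^2n/\epsilon)$.

\subsection{Overview of techniques}

\paragraph{Hopset construction.}
We sample sets $V=A_0\supseteq A_1\supseteq\dots\supseteq A_\ell$ with $|A_\ell|=O(\sqrt n)$. A node of $A_i\setminus A_{i+1}$ is joined to its nearest node of $A_{i+1}$ and to the nodes of $A_i$ that are nearer still. To find these edges it only needs to know its $\tilde O(\sqrt n)$ nearest nodes.

\paragraph{One lemma about walks.}
Suppose that a walk visits $A_i$ every few hops. Shortcut it until no new edge lets it skip a visit. Each visit is then close to $A_{i+1}$, compared with the length of the walk up to the next visit but one. So the walk can afford a detour to $A_{i+1}$ at every $q$-th visit: for the best offset, its length grows by a factor of at most $1+4/q$. After $\ell$ such steps, a shortest path has become a nearly shortest walk that visits $A_\ell$ every $h=(q+4)^\ell$ hops.

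This conclusion also takes care of long distances. We run $h$ steps of Bellman--Ford from $A_\ell$, once. The resulting graph on $A_\ell$ has $O(n)$ edges, so one node can collect it and compute all its distances locally. These distances complete the hopset.

\paragraph{Relation to earlier techniques.}
The hierarchy is due to Thorup and Zwick \cite{TZ}. Huang and Pettie \cite{HP} and Elkin and Neiman \cite{EN17} showed that it gives a hopset, and our size calculation follows \cite{HP}. Nazari \cite{Naz} suggested that the tools of \cite{CDKL} might implement such hopsets. The closest algorithm to ours is that of Dory and Parter \cite{DP}, for emulators of unweighted graphs: it reads the lower levels from nearest-node lists and uses a hopset in the style of \cite{CDKL} for the top level. A proof of Nazari's theorem along those lines would still contain two stretch analyses, the two-case induction of \cite{HP} and the iterated construction of \cite{CDKL}. Lemma \ref{lem:walk} replaces both, and it is the main contribution of this paper.

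Its ingredients have precedents. Shortcutting a walk until it is minimal is familiar from \cite{SS,Nan}, and choosing the cheapest residue class is the shifting technique \cite{Bak}. Hop-limited graphs on sampled nodes go back to Ullman and Yannakakis \cite{UY}. The skeletons of \cite{ASZ,BCCDL,CQ} detour to a sampled node at every step and lose a constant factor, whereas we detour at one step in $q$. The subroutines in Sections \ref{sec:tools} and \ref{sec:nearest} are easy special cases of known ones, and we prove them in full. The only outside facts used for Theorem \ref{thm:main} are K\H{o}nig's edge-coloring theorem and Markov's inequality.

\section{Model and Notation}

Let $G=(V,E,w)$ with $V=\{1,\dots,n\}$. The \emph{length} of a walk is its total weight, and its \emph{hops} are its edges. We write $d(u,v)$ for the distance in $G$, and $d_F^{\,h}(u,v)$ for the least length of a $u$--$v$ walk with at most $h$ hops in a graph $F$. Thus $H$ is a $(\beta,\epsilon)$-hopset if
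\[
d(u,v)\le d^{\,\beta}_{G\cup H}(u,v)\le(1+\epsilon)\,d(u,v)\qquad\text{for all }u,v\in V.
\]
For convenience, every node also has a loop of weight $0$. The \emph{weight matrix} of a graph records the lightest edge between each pair of nodes, or $\infty$ if there is none.

\paragraph{Model.}
A \emph{word} has $O(\log n)$ bits. In one round, each node can send one word to each other node, and local computation is free. At the end, each node must know its incident hopset edges. ``With high probability'' means with probability at least $1-n^{-c}$, for any desired constant $c$.

\section{Algorithmic Tools}\label{sec:tools}

\paragraph{Routing.}
We need only the elementary case \cite{DLP} of Lenzen's routing theorem \cite{Len}.

\begin{lemma}\label{lem:route}
Suppose that all nodes know how many words each node has for each other node, and that no node sends or receives more than $cn$ words, where $c$ is an integer. Then the words can be delivered in $2c$ rounds.
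\end{lemma}
\begin{proof}
The words form a bipartite multigraph between senders and receivers, with maximum degree at most $cn$. By K\H{o}nig's theorem it has a proper edge coloring with $cn$ colors, and all nodes compute the same one. Assign $c$ colors to each node, and relay each word through the owner of its color. In each of the two stages a link carries at most $c$ words.
\end{proof}

\paragraph{Truncated distance products.}
Our matrices are $n\times n$, each entry is $\infty$ or a polynomially bounded nonnegative integer, and node $v$ holds row $v$. Let $(X\star Y)[v,u]=\min_z\,(X[v,z]+Y[z,u])$. Order the finite entries of each row by value, breaking ties by column. The matrix $[X]_s$ keeps the first $s$ of them in each row (all of them, if there are fewer) and has $\infty$ elsewhere. Increasing a discarded entry changes nothing:
\begin{equation}\label{eq:trunc}
\text{if $X'\ge X$ entrywise, with equality on the entries kept in $[X]_s$, then $[X']_s=[X]_s$.}
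\end{equation}
The following is a simple form of the filtered multiplication of \cite{CDKL}.

\begin{lemma}\label{lem:product}
If each row of $Y$ has at most $s$ finite entries, then $[X\star Y]_s$ can be computed in $O(1+s/\sqrt n)$ rounds.
\end{lemma}
\begin{proof}
Split $V$ into $g=\lfloor\sqrt n\rfloor$ groups $V_1,\dots,V_g$ of size $O(\sqrt n)$, and give each pair $(a,b)$ of group indices its own helper node. This helper receives the block $X[V_a,V_b]$ and the finite entries of the rows of $Y$ indexed by $V_b$. For each $v\in V_a$, it computes the partial row $u\mapsto\min_{z\in V_b}(X[v,z]+Y[z,u])$ and sends the first $s$ entries to $v$. Node $v$ takes the columnwise minimum of its $g$ answers and keeps the first $s$ entries.

An entry kept in $[X\star Y]_s$ is attained in some partial row. It is among the first $s$ there, because a partial row is entrywise at least the true row. So it reaches $v$, and the output is correct by \eqref{eq:trunc}. If all lists are padded to length $s$, the communication pattern is fixed and each node sends and receives $O(n+s\sqrt n)$ words. Now apply Lemma \ref{lem:route}.
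\end{proof}

\section{Nearest Nodes and Hop-Limited Distances Using Truncated Products}\label{sec:nearest}

We use Lemma \ref{lem:product} in two ways, both taken from \cite{CDKL} (see also \cite{BCCDL}). Let $N_s(v)$ list the $s$ nodes nearest to $v$ in order of distance, with ties broken by identifier. The list begins with $v$. If the component of $v$ has fewer than $s$ nodes, the list is the whole component.

\begin{lemma}\label{lem:nearest}
In $O((1+s/\sqrt n)\log n)$ rounds, every node $v$ can learn $N_s(v)$ and its exact distances to these nodes.
\end{lemma}
\begin{proof}
Let $X$ be zero on the diagonal and positive elsewhere, and let $Z=X\star X$. Then $Z$ has the same property, and $Z\le X$. We claim that
\[
[Z]_s=\big[\,[X]_s\star[X]_s\,\big]_s .
\]
Let $Z[v,u]=X[v,z]+X[z,u]$ be an entry kept in $[Z]_s$. A column $y$ precedes $u$ in row $v$ of $Z$ in each of the following cases.
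\begin{itemize}
\item It precedes $u$ in row $z$ of $X$. Indeed, $Z[v,y]\le X[v,z]+X[z,y]$.
\item It precedes $z$ in row $v$ of $X$. Indeed, $Z[v,y]\le X[v,y]\le X[v,z]\le Z[v,u]$, and the last inequality is strict unless $z=u$.
\end{itemize}
So there are fewer than $s$ columns of either kind, and both $X[z,u]$ and $X[v,z]$ are kept in $[X]_s$. The claim follows from \eqref{eq:trunc}.

Squaring the weight matrix $\lceil\log n\rceil$ times gives the distance matrix. By the claim we may truncate throughout, so each squaring is one use of Lemma \ref{lem:product}.
\end{proof}

\begin{lemma}\label{lem:bf}
Let $F$ be a weighted graph on $V$ in which each node knows its edges, and let $S$ be a set of $O(\sqrt n)$ nodes. In $O(h)$ rounds, every node $v$ can learn $d_F^{\,h}(v,u)$ for all $u\in S$.
\end{lemma}
\begin{proof}
The nodes of $S$ announce themselves. Let $Y[u,u]=0$ for $u\in S$, and let all other entries of $Y$ be $\infty$. Repeat $Y\gets W\star Y$ a total of $h$ times, where $W$ is the weight matrix of $F$. Finite entries occur only in the columns of $S$, so Lemma \ref{lem:product} with $s=|S|$ computes each product exactly in $O(1)$ rounds.
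\end{proof}

\section{Congested Clique Hopset Construction}\label{sec:hopset}

We now prove Theorem \ref{thm:main}. We may assume $k\le n$, since $k=n$ already gives size $O(n)$. Set
\[
s=\lceil\sqrt n\,\ln(8n)\rceil,\qquad q=\lceil 8\ell/\epsilon\rceil,\qquad h=(q+4)^\ell,\qquad \rho=n^{\frac1{2k}},
\]
and let $p_i=\max\{n^{-1/2},\,2^{-i}\rho^{\,1-2^i}\}$ for $0\le i\le\ell$. Since $2^\ell-1\ge k$, we have $1=p_0\ge\dots\ge p_\ell=n^{-1/2}$. The construction is Algorithm \ref{alg:main}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{A $(2h+1,\epsilon)$-hopset with $O(n\rho)$ edges}\label{alg:main}
Each node $v$ learns $N_s(v)$ and the distances to these nodes.\;
Each node independently draws a \emph{level} in $\{0,\dots,\ell\}$ with $\Pr[\text{level}\ge i]=p_i$, and announces it. Let $A_i$ be the set of nodes of level at least $i$.\;
Each node $v$ of level $i<\ell$ scans $N_s(v)\setminus\{v\}$ in order. It adds an edge $vu$ of weight $d(v,u)$ for each $u\in A_i$ that it meets, and stops after the first $u\in A_{i+1}$ or at the end of the list. Call these edges $H_1$.\;
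Return to Step 2 unless (a) every list $N_s(v)$ with $s$ nodes meets $A_\ell$, (b) $|A_\ell|\le8\sqrt n$, and (c) the scans added at most $32n\rho$ edges in total.\;
Let $G'=G\cup H_1$. Compute the complete graph $K$ on $A_\ell$ with weights $d^{\,h}_{G'}(x,y)$, and collect it at node $1$.\;
Node $1$ computes all distances $d_K$ in $K$. Let $H_2$ have an edge $xy$ of weight $d_K(x,y)$ whenever this is finite. Output $H=H_1\cup H_2$.\;
\end{algorithm}

Every edge weight in $H$ is the length of a walk in $G$ between the same endpoints. Hence adding $H$ shortens no distance.

\paragraph{Hopbound.}
We use one property of $H_1$.
\begin{quote}
$(\ast)$\quad If $i<\ell$ and $x,y\in A_i$ lie in the same component, then $G'$ has an edge of weight at most $d(x,y)$ from $x$ to $y$, or from $x$ to a node of $A_{i+1}$.
\end{quote}
If $x=y$ or $x\in A_{i+1}$, the loop at $x$ is such an edge. Otherwise $x$ has level $i$. Its list either is its whole component or, by (a), meets $A_\ell\subseteq A_{i+1}$. So its scan reaches $y$, or stops at a node of $A_{i+1}$ that is no farther than $y$. This proves $(\ast)$.

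An \emph{$(A,r)$-walk} is a walk in $G'$, cut into one or more consecutive \emph{pieces} of at most $r$ hops each, such that every \emph{junction} between two pieces is a node of $A$. The two ends of the walk need not lie in $A$.

\begin{lemma}\label{lem:walk}
Let $i<\ell$ and $r\ge1$. If there is an $(A_i,r)$-walk from $u$ to $v$ of length at most $L$, then there is an $(A_{i+1},(q+4)r)$-walk from $u$ to $v$ of length at most $(1+4/q)L$.
\end{lemma}
\begin{proof}
Among the $(A_i,r)$-walks from $u$ to $v$ of length at most $L$, take one with the fewest junctions $x_1,\dots,x_m$. For $1\le t\le m-2$, let $L_t\ge d(x_t,x_{t+2})$ be the total length of the two pieces between $x_t$ and $x_{t+2}$. An edge $x_tx_{t+2}$ of weight at most $L_t$ could replace these pieces and save a junction, so there is none. By $(\ast)$, $x_t$ has an edge of weight at most $L_t$ to some $y_t\in A_{i+1}$.

Each piece contributes to at most two of the $L_t$, so $\sum_tL_t\le2L$. Split $\{1,\dots,m-2\}$ into its $q$ residue classes modulo $q$, some of which may be empty. One class $T$ has $\sum_{t\in T}L_t\le2L/q$. For each $t\in T$, insert the detour $x_t\to y_t\to x_t$. This adds at most $4L/q$ to the length.

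Cut the new walk only at these nodes $y_t$. Any $q+2$ consecutive old junctions include one with index in $T$. So a new piece consists of at most $q+2$ old pieces and two detour edges, and has at most $(q+2)r+2\le(q+4)r$ hops.
\end{proof}

Let $u$ and $v$ lie in the same component. A shortest $u$--$v$ path in $G$ is an $(A_0,1)$-walk. Applying Lemma \ref{lem:walk} for $i=0,\dots,\ell-1$ gives an $(A_\ell,h)$-walk of length at most $(1+4/q)^\ell d(u,v)$. If it has junctions, let $x$ be the first and $y$ the last. Each piece between them is at least as long as the corresponding edge of $K$. So the edge $xy$ of $H_2$ (a loop if $x=y$) can replace all these pieces without increasing the length. At most two pieces and one edge remain, and therefore
\begin{equation}\label{eq:final}
d^{\,2h+1}_{G\cup H}(u,v)\le(1+4/q)^\ell\,d(u,v).
\end{equation}
Since $q+4\le13\ell/\epsilon$, we have $2h+1\le\beta$.

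\paragraph{Size.}
By (b) and (c), $|H|\le32n\rho+32n=O(n^{1+\frac1{2k}})$. We show that a trial of Steps 2--4 passes the test with probability at least $5/8$.

Fix $i<\ell$ and a node $v$ with list $v,u_1,u_2,\dots$. For $v$ to have level $i$ and add the edge $vu_t$, we need $v,u_t\in A_i$ and $u_1,\dots,u_{t-1}\notin A_{i+1}$. So the expected number of edges that $v$ adds as a node of level $i$ is at most
\[
\sum_{t\ge1}p_i^2(1-p_{i+1})^{t-1}=p_i^2/p_{i+1}.
\]
If $p_i=n^{-1/2}$, then $p_{i+1}=p_i$ and no node has level $i$. Otherwise the definition of the probabilities gives $p_i^2/p_{i+1}\le2^{1-i}\rho$. Summing over $i$ and $v$, the scans add at most $4n\rho$ edges in expectation. Also $\mathbb E|A_\ell|=\sqrt n$. By Markov's inequality, (b) and (c) each fail with probability at most $1/8$. Condition (a) fails with probability at most $n(1-n^{-1/2})^s\le1/8$.

\paragraph{Stretch.}
No distance is shortened, and the factor in \eqref{eq:final} is at most $e^{4\ell/q}\le e^{\epsilon/2}\le1+\epsilon$.

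\paragraph{Round complexity.}
Step 1 takes $O(\log^2n)$ rounds by Lemma \ref{lem:nearest}. A trial of Steps 2--4 takes $O(1)$ rounds: each node announces its level, and then its number of new edges and whether its list satisfies (a). With high probability $O(\log n)$ trials suffice. One more round reports each edge of $H_1$ to its other endpoint. The weights of $K$ take $O(h)$ rounds by Lemma \ref{lem:bf}. Collecting $K$ and returning $H_2$ each move at most $|A_\ell|^2\le64n$ words in a pattern determined by $A_\ell$, so they take $O(1)$ rounds by Lemma \ref{lem:route}. The total is $O(\beta+\log^2n)$, which proves Theorem \ref{thm:main}.\qed

\paragraph{Application to multi-source queries.}
Corollary \ref{cor:mssp} is Lemma \ref{lem:bf} applied to $G\cup H$ with $2h+1$ hops.

\paragraph{Comparison with the bounds of \cite{Naz}.}
Let $k\ge2$, and let $\lambda$ be either $\ell$ or $\log(k+1)$. The size bound of \cite{Naz} is immediate, and the other two follow once $\beta=O(B(\lambda))$. We have $\ell\le2\log k$, $\log^2k\le4^\lambda$, $\lambda\ge1$ and $0\le\ell-\lambda<1$. Hence, for $n$ above an absolute constant,
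\begin{align*}
\frac{\beta}{3B(\lambda)}
&\le\frac{\log k}{\log n}\left(\frac{26}{\log n}\right)^{\lambda}\left(\frac{26\log k}{\epsilon}\right)^{\ell-\lambda}\\
&\le\frac{26}{\epsilon^{\ell-\lambda}\log n}\left(\frac{104}{\log n}\right)^{\lambda}
=O\!\left(\frac1{\epsilon^{\ell-\lambda}\log^2n}\right).
\end{align*}
This is $O(1)$ if $\lambda=\ell$ or $\epsilon\ge1/\log^2n$.

To see that rounding is needed, we use \cite[Theorem 4.6]{ABP}: for a fixed integer $j\ge1$, a constant $\delta>0$ and $\epsilon>1/n^{o(1)}$, any construction of $(\beta,\epsilon)$-hopsets of size $n^{1+1/(2^j-1)-\delta}$ has $\beta=\Omega_j(\epsilon^{-j})$. A fixed integer $k$ satisfies $2k>2^\ell-1$, so this applies with $j=\ell$ to hopsets of size $\tilde O(n^{1+\frac1{2k}})$. For example, $k=2$ and $\epsilon=\log^{-10}n$ force hopbound $\Omega(\log^{20}n)$, whereas $B(\log3)=O(\log^{19}n)$. The same theorem shows that, for every fixed integer $k$ and $\epsilon>1/n^{o(1)}$, the hopbound of Theorem \ref{thm:main} is optimal up to a factor depending only on $k$.

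\end{document}
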